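# The Price of an Unknown Category: Minimax Rates for Semi-Supervised Gaussian Classification under Class Distribution Mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*— Semi-supervised learning (SSL) under class distribution mismatch uses unlabeled data that contain unknown categories. Du et al. bound the resulting error in terms of the weights given to unlabeled instances. We determine how good these weights, and the final classifier, can be in a Gaussian model. There are two target classes with opposite unit means in $\mathbb R^d$, $m$ labeled instances, and $n\ge d$ unlabeled ones. The $k$ unknown categories have means of norm at least $\Delta$, covariances between $I/2$ and $2I$, and total proportion bounded away from one. Assume $\log n\lesssim\Delta^2\le\sqrt d$, and put $\beta=\min\{1,kd/(n\Delta^4)\}$. We prove that the minimax error of the weights has exact order $\min\{1,\beta\log(n\Delta^4/d)\}$. Any rule that weights each instance without consulting the other unlabeled ones has constant worst-case error, already for $k=1$. For $m\ge8\log n$, the minimax excess risk over all algorithms is $\min\{d/m,\ d/n+\beta^2\}$ up to logarithmic factors. With few labels, and $\Delta^4$ below $d$ by a polylogarithmic factor, this rate persists even when every covariance is the identity. The upper bounds use exhaustive search.**

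***Index Terms*—Semi-supervised learning, class distribution mismatch, invasion error, minimax lower bound, Gaussian mixture.**

## I. Introduction

Unlabeled data gathered in an open environment usually contain categories that never appear in the labeled set. Most SSL methods for this setting try to detect such instances and give them small weights [1]–[3].

Du et al. [1] analyze this strategy through their Bi-Objective Optimization Mechanism (BOOM). Their bound consists of a pseudo-labeling error and an invasion error, the latter proportional to the average weight on unknown categories. They then compute weights from Euclidean distances to labeled instances. They report that the method tolerates hundreds of unknown categories, and they suggest that categories which are hard to distinguish by Euclidean distance are an obstacle for every method. Their analysis has no lower bound and no dependence on the number of unknown categories.

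We ask how small the invasion error can be made, and what each additional unknown category costs. We work in a Gaussian model of dimension $d$, with unknown categories at distance about $\Delta$ or more from the targets, where $\log n\lesssim\Delta^2\le\sqrt d$. In this range an unknown category is almost disjoint from the targets, but its displacement can be masked by the fluctuation of Euclidean distances.

The cost turns out to be about $d/\Delta^4$ instances per category. A larger category can be recognized from the agreement among its own instances. Smaller categories can remain hidden, and together they can bias every classifier.

The main contributions, all within this model, are as follows.

i) We determine the minimax error of the weights up to constants. An optimal rule examines groups of unlabeled instances, whereas rules that examine one instance at a time have constant worst-case error.

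ii) Given at least $8\log n$ labels, we determine the minimax excess risk up to logarithmic factors. The unknown categories add $(kd/(n\Delta^4))^2$, capped at one, to the unlabeled-data rate $d/n$. The lower bound covers all algorithms, whether or not they use weights.

iii) With few labels and $\Delta^4\le d/(4\log n)^4$, we prove the same rate, up to logarithmic factors, for identity covariances.

Section II reviews related work. Section III states the bounds, and Section IV gives the method that attains them. Section V concludes. All proofs are in the Appendix.

## II. Related Work

### A. Theory of SSL

Ţifrea et al. [4] determine minimax rates for SSL on a symmetric two-component Gaussian mixture. At constant signal strength the rate is $d/(m+n)$, which is our case $k=0$. The guarantees under mismatch in [1], [2] are upper bounds and do not quantify the effect of $k$.

### B. Learning from Contaminated Data

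With a small proportion $\gamma$ of arbitrary outliers, a Gaussian mean has minimax squared error $d/n+\gamma^2$ [5]. List decoding handles larger proportions [6], [7], again with error that does not vanish with $n$. If every outlier is a Gaussian with its own arbitrary mean, consistency is possible, but only at a logarithmic rate [8], [9]. Our outliers form $k$ separated categories, and the rate is governed by $k$ rather than by their total proportion.

### C. High-Dimensional Clustering

The closest results concern clustering [10]–[13]. Even, Giraud, and Verzelen [12] show that $K$ balanced clusters can be recovered at, and only at, separations $\Delta^2\gtrsim\log K+\sqrt{dK\log K/n}$. Thus $d/\Delta^4$ is already known as the critical size of a balanced cluster, up to a logarithm. Chen and Yang [13] obtain sharp error exponents for unequal sizes, under conditions that exclude very small clusters.

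These results do not determine the risk studied here. Our learner need not recover any unknown category, and the category sizes are unrestricted. A lower bound must show that hidden categories change what can be learned about the *target* classes.

Several of our tools are borrowed. Random centers, and revealing the memberships of all other instances, are used in [10]–[12]. The scan over subsets follows submatrix detection [14]. We also use minimum distance estimation [15], overlapping contamination neighborhoods [5], and moment matching [8], [16].

## III. Minimax Analysis under Class Distribution Mismatch

### A. Preliminaries and Problem Definition

**Preliminaries.** Fix $\gamma\in(0,1)$. The letters $c,C$ denote positive constants that depend only on $\gamma$ and may change between occurrences. The standard Gaussian density is $\varphi$ in every dimension, and we identify distributions with their densities.

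**Problem Definition.** Let $\theta\in\mathbb R^d$ be a unit vector. A target instance has a uniform label $y\in\{-1,1\}$ and feature $x\sim N(y\theta,I)$. Write $P_\theta$ for the law of $x$. The learner observes $m\ge1$ labeled target instances and, independently, $x_1,\dots,x_n$ drawn i.i.d. from

$$
Q=\Big(1-\sum_{j=1}^kp_j\Big)P_\theta+\sum_{j=1}^kp_jN(\nu_j,\Sigma_j).\tag{1}
$$

For $k\ge1$, the class $\mathcal M_k$ consists of all such models with

$$
p_j\ge0,\qquad \sum_jp_j\le\gamma,\qquad \|\nu_j\|\ge\Delta,\qquad \tfrac12I\preceq\Sigma_j\preceq2I.
$$

Its subclass with every $\Sigma_j=I$ is $\mathcal M_k^I$. Let $z_i\in\{0,\dots,k\}$ be the unobserved source of $x_i$, with $0$ denoting the targets.

**Assumption 1.** *We have $n\ge d\ge3$ and $C_0\log n\le\Delta^2\le\sqrt d$, where $C_0$ is a sufficiently large constant depending only on $\gamma$.*

Our rates are expressed through

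$$
\beta=\min\Big\{1,\frac{kd}{n\Delta^4}\Big\},\qquad \ell=\log\frac{n\Delta^4}{d}.\tag{2}
$$

Under Assumption 1, $1\le\ell\le\log n$ and $n\ge d\ge C_0^2\log^2n$.

### B. Excess Risk Analysis

**Weighting error.** For weights $w_i\ge0$, define

$$
\mathcal W(w)=\frac1n\sum_{i:z_i=0}|w_i-1|+\frac1n\sum_{i:z_i\ne0}w_i.\tag{3}
$$

To relate this to BOOM, consider Theorem 1 of [1] on the unlabeled instances. Suppose that all target pseudo-labels are correct, and rescale the ideal weight and the loss bound to one. What remains is the average of $|w_i-1|$ over target instances, plus twice the average of $w_i$ over unknown ones. This is at least $\mathcal W(w)$, and it is of the same order when both groups make up a constant fraction of the sample.

**Excess risk.** Let $\mathcal E_\theta(h)$ be the target misclassification probability of $h$ minus the Bayes error. Define

$$
\mathcal W^*=\inf_w\sup_{\mathcal M_k}\mathbb E\,\mathcal W(w),\qquad
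\mathcal R^*(\mathcal M)=\inf_{\hat h}\sup_{\mathcal M}\mathbb E\,\mathcal E_\theta(\hat h).
$$

Both infima range over all procedures that use the labeled and unlabeled data. The following standard comparison reduces classification to estimating $\theta$.

**Lemma 1.** *For unit vectors $\theta,\theta'$ and every classifier $h$,*

$$
\mathcal E_\theta(\operatorname{sign}\langle\theta',\cdot\rangle)\le\|\theta-\theta'\|^2,\qquad
\mathcal E_\theta(h)+\mathcal E_{\theta'}(h)\ge c\|\theta-\theta'\|^2.
$$

### C. Optimal Bound for the Weighting Error

The first two lower bounds use random categories. Let $V\subset\mathbb R^d$ be a two-dimensional subspace, and put $d'=d-2$ and $\lambda=2\Delta^2/d'$. Choose $b\in(0,\gamma]$ and $\tau\in\{1/2,1\}$. Draw i.i.d. vectors $a_j\in V$ from any law and, independently, i.i.d. vectors $u_j\sim N(0,\lambda I_{V^\perp})$. Give category $j$ mass $b/k$ and distribution

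$$
N(a_j,\tau I_V)\otimes N(u_j,(1-\lambda)I_{V^\perp}).\tag{4}
$$

**Lemma 2.** *Suppose Assumption 1 holds and $k\le n$. Fix an index $i$. Let $\mathcal G$ be generated by all the $a_j$ and by the pairs $(x_l,z_l)$ for $l$ in a fixed set not containing $i$.*

*i) The random model belongs to $\mathcal M_k$ with probability at least $1-n^{-3}$.*

*ii) Given $\mathcal G$ and $z_i=j\ge1$, the density of $x_i$ has the form $F_j=N(a_j,\tau I_V)\otimes G_j$, with $G_j$ independent of $a_j$. Given the revealed $z_l$, the random densities $F_1,\dots,F_k$ are independent, with common mean $\bar F=\mathbb E[N(a_1,\tau I_V)]\otimes\varphi$.*

*iii) We have $\mathbb E\int G_j^2/\varphi\le e^{Cb/\beta}$.*

**Theorem 1.** *(Minimax weighting error). Under Assumption 1,*

$$
c\min\{1,\beta\ell\}\le\mathcal W^*\le C\min\{1,\beta\ell\}.\tag{5}
$$

*The lower bound holds even if $\theta$ is known. The upper bound uses no labels.*

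**Corollary 1.** *Under Assumption 1, suppose that each $w_i$ depends only on $x_i$, the labeled data, and possibly $\theta$. Then*

$$
\sup_{\mathcal M_1}\mathbb E\,\mathcal W(w)\ge\gamma(1-\gamma)/4.
$$

***Remark* 1.** The proofs are in Appendices B and C.

**i) Room for improvement.** For fixed features, Corollary 1 covers the weights (14) of [1] before their iterative update. No other function of the distances to labeled instances removes the constant error. On the same class $\mathcal M_1$, the rule of Section IV has error $O(d\ell/(n\Delta^4))$.

**ii) Limit of improvement.** Theorem 1 also covers iterative updates and learned representations. In the worst case, every procedure misweights a constant multiple of $d\ell/\Delta^4$ instances per unknown category, until the total reaches order $n$.

**Summary of Theorem 1.** Being hidden from Euclidean distances does not by itself make a category unavoidable. The unavoidable invasion comes from many small categories.

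### D. Algorithm-Free Bound for the Excess Risk

Poor weights need not imply a poor classifier, since an algorithm might remove the bias without identifying any individual instance. The next theorem limits that possibility.

**Theorem 2.** *(Minimax excess risk). Under Assumption 1, for $m\ge8\log n$,*

$$
c\min\Big\{\frac dm,\ \frac dn+\frac{\beta^2}{\ell}\Big\}
\le\mathcal R^*(\mathcal M_k)\le
C\min\Big\{\frac dm,\ \frac dn+\beta^2\ell^2\Big\}.\tag{6}
$$

*The lower bound holds for all $m\ge1$.*

***Remark* 2.** The proof is in Appendix D. The theorem gives three regimes.

**i) Few categories.** If $k\le\Delta^4\sqrt{n/d}/\ell$, the risk has exact order $d/(m+n)$, as without mismatch. This holds even when most unlabeled instances are unknown.

**ii) Intermediate range.** For $m\le d$ and $\Delta^4\sqrt{n/d}\le k\le n\Delta^4/d$, the risk grows quadratically with $k$, up to logarithms.

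**iii) Many categories.** If $k\ge n\Delta^4/d$, the risk is at least $c\min\{d/m,1/\ell\}$. For $m\ge d\ell$, unlabeled data then improve on supervised learning by at most a constant factor.

**Summary of Theorem 2.** Up to logarithms, the cost of mismatch is the square of the optimal weighting error. Detection followed by robust fitting, with the supervised estimator as a fallback, is therefore nearly optimal among all algorithms.

### E. Lower Bound with Identical Covariances

Construction (4) slightly shrinks the covariance of each unknown category. The quadratic term does not depend on this freedom.

**Theorem 3.** *(Identity covariances).*

*i) Suppose Assumption 1 holds and $\Delta^4\le d/(4\log n)^4$. Then*

$$
\mathcal R^*(\mathcal M_k^I)\ge c\Big(\frac d{m+n}+\min\Big\{\frac1m,\frac{\beta^2}{\log^{18}n}\Big\}\Big).\tag{7}
$$

*In particular, for $8\log n\le m\le\min\{n,\beta^{-2}\}$, the minimax risk is $d/n+\beta^2$ up to powers of $\log n$.*

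*ii) Suppose instead that $n\ge d\ge3$, $m\ge8\log n$, and $\Delta^2\ge C_0(\sqrt{d\log n}+\log n)$. Then $\mathcal R^*(\mathcal M_k^I)\le Cd/(m+n)$ for every $k$.*

***Remark* 3.** The proof is in Appendix E. Part ii) is the classical distance concentration argument [17], included for comparison. In part i), the norms of the instances carry statistical evidence of contamination, which an algorithm could use to correct its bias. We remove this evidence by placing several categories along each random direction and matching moments.

**Summary of Theorem 3.** With identity covariances, the risk changes abruptly near $\Delta=d^{1/4}$. For $k=n$ and $m=\lceil8\log n\rceil$, it is at least $c/\log^{18}n$ under the conditions of i), and at most $Cd/n$ under those of ii).

## IV. Application

We now give the method behind the upper bounds of Theorems 1 and 2.

**Group Weighting.** Put $s=\lceil C_1d\ell/\Delta^4\rceil$, where $C_1$ is a large absolute constant fixed before $C_0$. For a set $B$ of $s$ unlabeled indices, define

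$$
A(B)=\frac1{s(s-1)}\sum_{i,l\in B,\ i\ne l}\langle x_i,x_l\rangle.\tag{8}
$$

Call an index set *quiet* if each of its $s$-element subsets has $A(B)\le\Delta^2/2$. Let $S$ be a largest quiet set, and set $w_i=\mathbf 1\{i\in S\}$. This step uses $\Delta$, but neither $k$ nor the mismatch proportion.

**Robust Fitting.** Let $\hat P_S$ be the empirical distribution of the selected instances. Let $\mathcal C$ be the class of slabs $\{x:|\langle v,x\rangle|\le1\}$ with $\|v\|=1$, and write $\|P-P'\|_{\mathcal C}=\sup_{E\in\mathcal C}|P(E)-P'(E)|$. Choose

$$
\tilde\theta\in\arg\min_{\|\vartheta\|=1}\|\hat P_S-P_\vartheta\|_{\mathcal C}.\tag{9}
$$

**Using the Labels.** Let $\hat\mu$ be the average of $yx$ over the labeled data. Set $\hat\theta=\tilde\theta\operatorname{sign}\langle\tilde\theta,\hat\mu\rangle$. If $d/m\le d/n+\beta^2\ell^2$, use $\hat\theta=\hat\mu/\|\hat\mu\|$ instead. The classifier is $\operatorname{sign}\langle\hat\theta,\cdot\rangle$.

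## V. Conclusions

In the Gaussian model under Assumption 1, the weight terms of BOOM can be reduced to order $\min\{1,kd\ell/(n\Delta^4)\}$, in the normalization (3), and no further. Weights that treat instances separately have constant worst-case error. The resulting quadratic term in the excess risk is necessary, up to logarithms, unless the labeled data alone already do better.

**Limitations.** The results are theoretical and concern two symmetric Gaussian target classes. The bounds in (6) differ by a factor of order at most $\ell^3$, and the logarithmic power in (7) is not optimized. Theorem 3 does not settle the identity-covariance rate when $m\gg\beta^{-2}$. Finally, our method uses exhaustive search. Computational barriers in clustering [12], [18] suggest that efficient methods may pay more per category, but we do not prove this.

## Appendix

We use four standard facts [15], [19], [20].

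**(F1)** For a standard Gaussian vector $g$ and a symmetric matrix $M$, with probability at least $1-2e^{-t}$,
$$|g^\top Mg-\operatorname{tr}M|\le2\|M\|_F\sqrt t+2\|M\|_{\rm op}t.$$
Also, $\Pr(\chi_q^2<q/2)\le e^{-q/16}$.

**(F2)** If $\mathcal C$ has VC dimension $O(d)$, the empirical distribution of $N$ i.i.d. instances satisfies $\mathbb E\|\hat P-P\|_{\mathcal C}^2\le Cd/N$.

**(F3)** (Fano's inequality.) Suppose that $N\ge16$ distributions each have KL divergence at most $\frac14\log N$ from a common reference. Then every estimator of the index has average error probability at least $1/2$.

**(F4)** If $(X,Y)$ consists of $q$ independent Gaussian pairs, each with correlation $\rho$, then Gaussian integration gives
$$\mathbb E\int \frac{p(x\mid Y)^2}{p(x)}\,dx=(1-\rho^2)^{-q}.$$

In all lower bounds we may assume $k\le n$, because replacing a larger $k$ by $n$ shrinks the class and leaves $\beta=1$.

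### A. Proof of Lemma 1

The excess risk of $\operatorname{sign}\langle\theta',\cdot\rangle$ is $\Phi(-\langle\theta,\theta'\rangle)-\Phi(-1)$, where $\Phi$ is the standard normal distribution function. This is at most $1-\langle\theta,\theta'\rangle$, which proves the first claim.

For the second, with $g$ standard Gaussian,

$$
\mathcal E_\theta(h)=e^{-1/2}\,\mathbb E\big[|\sinh\langle\theta,g\rangle|\,\mathbf 1\{h(g)\ne\operatorname{sign}\langle\theta,g\rangle\}\big].
$$

Let $\alpha$ be the angle between $\theta$ and $\theta'$. In a plane containing both, the Bayes rules disagree on two wedges of angle $\alpha$. At each point of these wedges, $h$ disagrees with one of the rules. The middle thirds of the wedges have total probability $\alpha/(3\pi)$. There, both inner products are at least $R\sin(\alpha/3)$ in absolute value, where the planar radius $R$ is independent of the direction. Since $|\sinh x|\ge|x|$, the two risks sum to at least $c\alpha^2\ge c\|\theta-\theta'\|^2$. ∎

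### B. Proof of Lemma 2

Assumption 1 gives $d'\ge d/2$ and $\lambda\le1/2$, so the covariances are admissible. By (F1), some $\|u_j\|$ is below $\Delta$ with probability at most $ke^{-d'/16}\le n^{-3}$. This proves i).

Condition on the revealed $z_l$, and let $r$ of them equal $j$. Then $G_j$ is the predictive density of a new $V^\perp$-component from category $j$, given the $r$ revealed ones. It does not involve $a_j$ or any other category. Its mean is the marginal density $N(0,\lambda I)*N(0,(1-\lambda)I)=\varphi$. This proves ii).

For $r=0$ we have $G_j=\varphi$. For $r\ge1$, the sum of the revealed components is sufficient. In each coordinate, its squared correlation with the new component is

$$
\rho^2=\frac{r\lambda^2}{1+(r-1)\lambda}\le\min\{\lambda,r\lambda^2\}.
$$

By (F4), the conditional expectation of $\int G_j^2/\varphi$ is

$$
(1-\rho^2)^{-d'}\le e^{2d'r\lambda^2}\le e^{16r\Delta^4/d}.
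$$

The count $r$ is binomial with mean at most $nb/k$. Since $\Delta^4\le d$,

$$
\mathbb E\,e^{16r\Delta^4/d}\le\exp\Big(\frac{nb}k\big(e^{16\Delta^4/d}-1\big)\Big)\le e^{Cb/\beta}.\qquad∎
$$

### C. Proofs of Theorem 1 and Corollary 1

**Upper bound.** Let $T=\{i:z_i=0\}$. We show that

$$
\Pr\big(|S\triangle T|\le2ks\big)\ge1-4/n.\tag{10}
$$

The choice of constants gives $2\le s\le2C_1d\ell/\Delta^4\le n$ and $\log(en/s)\le\ell$.

Condition on all sources and on the labels of the target instances. Consider an $s$-element set $B$ contained either in $T$ or in one unknown category. Its instances have a common covariance $\Sigma\preceq2I$ and means of a common norm $r$. In the first case, $r=1$ and $\mathbb EA(B)\le1$. In the second, $\mathbb EA(B)=r^2\ge\Delta^2$.

The difference $A(B)-\mathbb EA(B)$ is the sum of a centered Gaussian of variance at most $8r^2/s$ and a Gaussian quadratic form with matrix

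$$
\frac{\mathbf 1\mathbf 1^\top-I_s}{s(s-1)}\otimes\Sigma.
$$

This matrix has trace zero, Frobenius norm at most $3\sqrt d/s$, and operator norm at most $2/s$. Take $t=2s\log(en/s)\le2s\ell$. By (F1) and the Gaussian tail bound, with probability at least $1-4e^{-t}$,

$$
|A(B)-\mathbb EA(B)|\le6r\sqrt\ell+9\sqrt{d\ell/s}+8\ell\le\tfrac14\max\{r,\Delta\}^2.
$$

The last step uses $\ell\le\Delta^2/C_0$ and $d\ell/s\le\Delta^4/C_1$. There are at most $(en/s)^s$ sets $B$, so these inequalities hold simultaneously except with probability $4(en/s)^{-s}\le4/n$.

On this event, $T$ is quiet, and every quiet set has fewer than $s$ members in each unknown category. Thus $|S\setminus T|\le ks$. Since $|S|\ge|T|$, also $|T\setminus S|\le ks$. This proves (10). Finally, $\mathcal W(w)=|S\triangle T|/n\le1$, so

$$
\mathbb E\,\mathcal W(w)\le\min\{1,(2ks+4)/n\}\le C\min\{1,\beta\ell\}.
$$

**Lower bound.** We may clip the weights to $[0,1]$. Fix $\theta$, so that the labeled data carry no further information. Use (4) with $\theta\in V$, $a_j=\theta$, and $\tau=1$. Then $\bar F=N(\theta,I)\le2P_\theta$.

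Fix $i$ and let $\mathcal G$ reveal all other instances and their sources. Put $\eta=(1-\gamma)/2$ and $L=k^{-1}\sum_jF_j/\bar F$. Given $\mathcal G$, the joint density of $x_i$ and the event $z_i=0$ is $(1-b)P_\theta\ge\eta\bar F$. For the event $z_i\ne0$ it is $bL\bar F$. Hence

$$
\mathbb E\big[|w_i-\mathbf 1\{z_i=0\}|\ \big|\ \mathcal G\big]
\ge\int\min\{\eta,bL\}\bar F
\ge b-\frac{b^2}{4\eta}\int L^2\bar F,\tag{11}
$$

where we used $\min\{\eta,x\}\ge x-x^2/(4\eta)$. By Lemma 2,

$$
\mathbb E\int L^2\bar F\le1+e^{Cb/\beta}/k.
$$

Take $b=c_2\min\{1,\beta\ell\}$ with $c_2\le\min\{\gamma,\eta,1/(2C)\}$. Since $\beta/k\le e^{-\ell}$,

$$
b\big(1+e^{Cb/\beta}/k\big)\le c_2+c_2\ell e^{-\ell/2}\le2\eta.
$$

The expectation of (11) is therefore at least $b/2$. Averaging over $i$ and discarding inadmissible models gives $\mathcal W^*\ge b/2-n^{-3}$. This is at least $b/4$, because $b\ge c_2/n$ and $n\ge C_0^2$. ∎

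**Proof of Corollary 1.** Use the same construction with $k=1$ and $b=\gamma$. Since $w_i$ ignores the other unlabeled instances, we need not reveal them, and then $L=1$. The first inequality in (11) gives worst-case error at least $\min\{\eta,\gamma\}-n^{-3}\ge\gamma(1-\gamma)/4$. ∎

### D. Proof of Theorem 2

**Upper bound.** The supervised estimator has $\mathbb E\|\hat\theta-\theta\|^2\le4\mathbb E\|\hat\mu-\theta\|^2=4d/m$. It remains to analyze (9). We may assume $\beta<1$, since otherwise $\beta^2\ell^2\ge1$.

Let $f(a)=\Pr(|a+g|\le1)$ for a standard normal $g$. This function is even, and

$$
f'(a)=-2\varphi(1)e^{-a^2/2}\sinh a\le-ca\qquad(0\le a\le1).
$$

Thus $|f(a)-f(a')|\ge c|a^2-a'^2|$ on $[-1,1]$. The slab in direction $v$ has $P_\theta$-probability $f(\langle v,\theta\rangle)$. With $\delta=\min_\pm\|\tilde\theta\pm\theta\|$, it follows that

$$
\|P_{\tilde\theta}-P_\theta\|_{\mathcal C}\ge c\|\tilde\theta\tilde\theta^\top-\theta\theta^\top\|_{\rm op}\ge c\delta/\sqrt2.
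$$

On the other hand, (9) gives

$$
\|P_{\tilde\theta}-P_\theta\|_{\mathcal C}\le2\|\hat P_S-P_\theta\|_{\mathcal C}
\le2\|\hat P_T-P_\theta\|_{\mathcal C}+2\frac{|S\triangle T|}{|T|}.
$$

By Chebyshev's inequality, $|T|\ge(1-\gamma)n/2$ except with probability $C/n$. Given $T$, its instances are i.i.d. from $P_\theta$. Slabs are intersections of two halfspaces, so (F2) applies. Together with (10), this yields

$$
\mathbb E\delta^2\le C(d/n+\beta^2\ell^2).
$$

If $\delta\le1$, then $|\langle\tilde\theta,\theta\rangle|\ge1/2$, and the independent labeled sample selects the wrong sign with probability at most $e^{-m/8}\le1/n$. If $\delta>1$, then $\|\hat\theta-\theta\|^2\le4\delta^2$. Lemma 1 completes the upper bound.

**Lower bound.** We first choose the law of the $a_j$ in (4) so that the unknown categories conceal a change of $\theta$. Let $V$ contain $\theta$ and the first basis vector $e_1$, and put

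$$
q_\theta=\tfrac12N(\theta,\tfrac12I_V)+\tfrac12N(-\theta,\tfrac12I_V).
$$

**Lemma 3.** *If $\|\theta-e_1\|\le b/(16\sqrt\ell)$, there is a probability density $\pi\le2q_{e_1}$ on $V$ such that*

$$
\chi^2\big((1-b)q_\theta+b\pi\ \big\|\ q_{e_1}\big)\le Ce^{-\ell}.
$$

*Proof.* Expectations in this proof are over $a\sim q_{e_1}$. Let $f=q_\theta/q_{e_1}-1$, and let $f_0$ be $f\mathbf 1\{|f|\le b/2\}$ minus its mean. Then $|f_0|\le b$, so

$$
\pi=q_{e_1}\big(1-(1-b)f_0/b\big)
$$

is a probability density bounded by $2q_{e_1}$. The mixture equals $q_{e_1}(1+(1-b)(f-f_0))$. Since $\mathbb Ef=0$, its divergence is at most $\mathbb E[f^2\mathbf 1\{|f|>b/2\}]$.

Comparing corresponding Gaussian components gives $|f(a)|\le e^{2\|\theta-e_1\|\|a\|}-1$. Hence $f^2\le e^{\|a\|}$. Also, $|f|>b/2$ forces $\|a\|>2\sqrt\ell$, because $\log(1+b/2)\ge b/4$. The divergence is therefore at most $e^{-\ell}\,\mathbb E\,e^{\|a\|+\|a\|^2/4}\le Ce^{-\ell}$. ∎

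*Step 1: the unlabeled sample.* Take $b=\gamma\beta$ and $\theta$ as in Lemma 3. Use (4) with $\tau=1/2$ and $a_j\sim\pi$. Let $\mathbb Q_\theta$ be the law of the whole unlabeled sample, averaged over the random categories. We claim that

$$
\mathrm{KL}(\mathbb Q_\theta\,\|\,P_{e_1}^{\otimes n})\le Cd/\Delta^4.\tag{12}
$$

Put $\bar Q=(1-b)P_\theta+b\bar F$. Adding $N(0,I_V/2)$ noise and appending standard Gaussian coordinates turns the two densities of Lemma 3 into $\bar Q$ and $P_{e_1}$. Thus $\chi^2(\bar Q\|P_{e_1})\le Ce^{-\ell}$.

Apply Lemma 2, revealing the instances before $i$. The conditional density of $x_i$ is

$$
Q_i=\bar Q+\frac bk\sum_j(F_j-\bar F).
$$

By Lemma 2 ii), the cross terms vanish in expectation, so

$$
\mathbb E\chi^2(Q_i\|P_{e_1})\le Ce^{-\ell}+\frac{b^2}k\,\mathbb E\int\frac{F_1^2}{P_{e_1}}.
$$

The last expectation factors over $V$ and $V^\perp$. The $V^\perp$ factor is at most $e^{C\gamma}$ by Lemma 2 iii). For the $V$ factor, use $\pi\le\sum_\pm N(\pm e_1,I_V/2)$, and bound the denominator below by $\frac12N(\pm e_1,I_V)$ with the matching sign. By (F4) with $q=2$ and $\rho^2=1/2$, each sign contributes at most $8$.

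The chain rule, convexity of KL, and $\mathrm{KL}\le\chi^2$ now bound the left side of (12) by $Cn(e^{-\ell}+\beta/k)\le Cd/\Delta^4$.

*Step 2: Fano's inequality.* By a volume argument, there are at least $e^{c_3d}$ unit vectors $v\perp e_1$ with pairwise distances at least $1/2$, where $c_3>0$ is absolute. For $0<t\le1$, put

$$
\theta_v=\sqrt{1-t^2}\,e_1+tv.
$$

These vectors are $t/2$-separated, and $\|\theta_v-e_1\|^2\le2t^2$. The labeled sample under $\theta_v$ has divergence at most $mt^2$ from its law under $e_1$.

Choose $t^2=c\min\{d/m,\beta^2/\ell\}$ with $c$ small enough that Lemma 3 applies and $mt^2\le c_3d/8$. For large $C_0$, the bound (12) is also at most $c_3d/8$. By (F3), any estimator of $v$ errs with average probability at least $1/2$.

Given $\hat h$, estimate $v$ by minimizing $\mathcal E_{\theta_v}(\hat h)$. By Lemma 1, an error forces the true excess risk to be at least $ct^2$. Inadmissible models have probability at most $n^{-3}$, so

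$$
\mathcal R^*(\mathcal M_k)\ge c\min\{d/m,\beta^2/\ell\}.\tag{13}
$$

With all $p_j=0$, the total divergence is instead at most $(m+n)t^2$. The same argument then gives the known bound [4]

$$
\mathcal R^*(\mathcal M_k)\ge\mathcal R^*(\mathcal M_k^I)\ge cd/(m+n).\tag{14}
$$

Together, (13) and (14) give the lower bound in (6). ∎

### E. Proof of Theorem 3

For a finitely supported signed measure $\sigma$, let $\|\sigma\|$ be the sum of the absolute values of its masses.

**Lemma 4.** *Let $\sigma$ be such a measure on $[-H,H]$, annihilating all polynomials of degree below $2J$. Let $u,u'$ be i.i.d. random vectors, and put $f(x)=\int\mathbb E\varphi(x-hu)\,d\sigma(h)$. Then*

$$
\|f\|_1^2\le\|\sigma\|^2e^{-2J}\,\mathbb E\exp\big(eH^2|\langle u,u'\rangle|\big).
$$

*Proof.* Assume that the right side is finite. By Cauchy–Schwarz and Gaussian integration,

$$
\|f\|_1^2\le\int\frac{f^2}{\varphi}
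=\iint\mathbb E\,e^{hh'\langle u,u'\rangle}\,d\sigma(h)\,d\sigma(h')
=\mathbb E\sum_{l\ge2J}\frac{\langle u,u'\rangle^l}{l!}\Big(\int h^l\,d\sigma\Big)^2.
$$

Now use $|\int h^l\,d\sigma|\le\|\sigma\|H^l$ and $1\le e^{l-2J}$. ∎

**Proof of i).** Put $J=\lceil3\log n\rceil$ and $\kappa=J^4\Delta^4/d\le1$. The first term of (7) is (14). If $k<8J^2$, then $\beta^2\le\beta\le Cd/n$, and (14) also gives the second term. Assume from now on that $k\ge8J^2$, and set

$$
k'=\lfloor k/(8J^2)\rfloor,\qquad \varepsilon=c\min\{m^{-1/2},\beta/J^9\},
$$

with $c$ sufficiently small.

*Step 1: matching moments.* Let $L_i$ be the Lagrange basis polynomials for the nodes $i\in\{\pm1,\dots,\pm J\}$. They satisfy

$$
|L_i(0)|=\frac{(J!)^2}{(J+i)!(J-i)!}\le1,\qquad
L_i(z)=L_i(0)\Big(1+\frac zi\Big)\prod_{\substack{1\le j\le J\\ j\ne|i|}}\Big(1-\frac{z^2}{j^2}\Big).
$$

Hence $|L_i(z)-L_i(-z)|\le2|z|$ for $|z|\le1$. Recall that $\lambda=2\Delta^2/d'$. Writing $\delta_a$ for a unit mass at $a$, define

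$$
\sigma_1=\sum_i\big(L_i(J\varepsilon)-L_i(-J\varepsilon)\big)\delta_{i/J},\qquad
\sigma_2=\sum_iL_i(0)\,\delta_{i\sqrt\lambda}.
$$

By interpolation, both $\delta_\varepsilon-\delta_{-\varepsilon}-\sigma_1$ and $\delta_0-\sigma_2$ annihilate polynomials of degree below $2J$. Moreover, $\|\sigma_1\|\le4J^2\varepsilon\le1$ and $\|\sigma_2\|\le2J$.

The product $\sigma=\sigma_1\otimes\sigma_2$ has total mass zero. Its positive and negative parts $\sigma^+,\sigma^-$ therefore have a common mass $M\le4J^3\varepsilon\le\gamma$. Define probability measures

$$
\Pi_+=\frac{\delta_{(\varepsilon,0)}+\sigma^-}{1+M},\qquad
\Pi_-=\frac{\delta_{(-\varepsilon,0)}+\sigma^+}{1+M}.
$$

They satisfy

$$
(1+M)(\Pi_+-\Pi_-)=(\delta_\varepsilon-\delta_{-\varepsilon}-\sigma_1)\otimes\delta_0+\sigma_1\otimes(\delta_0-\sigma_2).\tag{15}
$$

*Step 2: two random models.* Draw independent vectors $u_1,\dots,u_{k'}\sim N(0,I_{d'})$ once for the whole sample. Under hypothesis $\pm$, generate each unlabeled instance from independent latent variables: a uniform sign $y$, a uniform index $j\le k'$, and a pair $(t,h)\sim\Pi_\pm$. Given these, draw

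$$
x\sim N\big((y\sqrt{1-\varepsilon^2},\ yt,\ hu_j),\ I\big).
$$

The instances with $h=0$ are the targets, with $\theta_\pm=(\sqrt{1-\varepsilon^2},\pm\varepsilon,0)$. The others form at most $2(2J)^2k'\le k$ categories, of total mass at most $\gamma$. Their means have norm at least $\sqrt\lambda\,\|u_j\|$. By (F1), both models lie in $\mathcal M_k^I$ with probability at least $1-n^{-3}$.

*Step 3: changing one instance at a time.* Pass from hypothesis $-$ to hypothesis $+$ in $n$ steps. At each step, change the law of $(t,h)$ for one instance, keeping the same $u_j$ throughout.

Fix a step, and let $\mathcal G$ reveal all other instances and their latent variables. These have the same joint law before and after the step. By (15), the $L^1$ distance between the two conditional densities of the changed instance is at most

$$
\|(\delta_\varepsilon-\delta_{-\varepsilon}-\sigma_1)*\varphi\|_1+\frac1{k'}\sum_j\|f_j\|_1,\tag{16}
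$$

where

$$
f_j(x)=\int\mathbb E[\varphi(x-hu_j)\mid\mathcal G]\,d(\delta_0-\sigma_2)(h).
$$

Lemma 4, in dimension one with $u=1$ and $H=1$, bounds the first term of (16) by $Ce^{-J}$.

For $f_j$, apply Lemma 4 conditionally on $\mathcal G$, with $H=J\sqrt\lambda$ and two independent draws $u,u'$ from the posterior of $u_j$. Let $r$ count the revealed instances with index $j$ and $h\ne0$, and let $v\le rH^2$ be the sum of their values of $h^2$. The posterior covariance is $I/(1+v)$. Thus, given only the revealed latent variables, $(u,u')$ consists of $d'$ independent standard Gaussian pairs with correlation $\rho=v/(1+v)\le rH^2$.

Put $a=eH^2$. Since $\kappa\le1$, we have $a\le4e/\sqrt d\le1/5$. Given the latent variables,

$$
\mathbb E\,e^{\pm a\langle u,u'\rangle}=\big((1\mp a\rho)^2-a^2\big)^{-d'/2}
\le e^{d'(2a\rho+a^2)}\le e^{C\kappa(r+1)},
$$

because $d'H^4\le8\kappa$.

The count $r$ is binomial, since both hypotheses give the same probability to $h\ne0$. Its mean is at most

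$$
nM/k'\le64J^5\varepsilon n/k\le1/\kappa,
$$

by the choice of $\varepsilon$ and the inequality $\beta n/k\le d/\Delta^4$. As $\kappa\le1$, the binomial moment generating function gives $\mathbb E\,e^{C\kappa(r+1)}\le C$. Lemma 4 and Jensen's inequality now yield $\mathbb E\|f_j\|_1\le CJe^{-J}$.

Summing the expectation of (16) over the $n$ steps, the two laws of the unlabeled sample are within total variation $CnJe^{-J}$. This is at most $1/10$ for large $C_0$.

*Step 4: conclusion.* The labeled samples have KL divergence $2m\varepsilon^2$. By Pinsker's inequality, their total variation is at most $\sqrt m\,\varepsilon\le1/10$. Every test between the hypotheses therefore has average error at least $2/5$. Discarding inadmissible models and applying Lemma 1 as in Appendix D gives $\mathcal R^*(\mathcal M_k^I)\ge c\varepsilon^2$. This proves (7). The last assertion of i) follows by combining (7) with the upper bound of Theorem 2.

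**Proof of ii).** Let $r_i$ be the norm of the mean of the Gaussian component that generated $x_i$. By (F1), the Gaussian tail bound, and a union bound, with probability at least $1-C/n$, every $i$ satisfies

$$
\big|\|x_i\|^2-d-r_i^2\big|\le C\big(r_i\sqrt{\log n}+\sqrt{d\log n}+\log n\big)\le\tfrac14\max\{r_i,\Delta\}^2.
$$

On this event, $S=\{i:\|x_i\|^2\le d+\Delta^2/2\}$ equals $T$. The upper-bound argument of Appendix D then gives risk at most $Cd/n$. Using the supervised estimator when $m\ge n$ gives $Cd/(m+n)$. ∎
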